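\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\DA}{\Delta A}
\newcommand{\Db}{\Delta b}
\newcommand{\Dx}{\Delta x}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\reals}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}

\title{Attainable Errors for Finite Perturbations of Indefinite Linear Least Squares Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Grcar proved that, to first order, two ratios decide whether the perturbation bound of Bojanczyk, Higham, and Patel for indefinite least squares is a large overestimate. For perturbations of finite size a third ratio is needed. When the matrix is perturbed in the Frobenius norm by at most half its distance to ill-posedness, the three ratios determine, within absolute constants, the quotient of the bound by the largest possible error. This follows from an explicit estimate of that error which contains one quadratic term. The results extend to the full distance if the upper estimate is multiplied by a factor with a simple pole. On a single problem, the first order bound can be far too large at one perturbation size and far too small at another.
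\end{abstract}

\noindent\textbf{Key words.} attainable bound, condition number, distance to ill-posedness, indefinite linear least squares

\smallskip
\noindent\textbf{AMS subject classifications.} primary 65F20; secondary 15A63, 65F35

\section{Introduction}

This paper determines how far the perturbation bound of \citet*{BHP} for indefinite linear least squares lies from the errors that actually occur. The main theorem of \citet{Grcar} answers that question in the limit of vanishing perturbations. Theorem \ref{thm:ratios} answers it, within constants, for normwise perturbations up to any fixed fraction of the distance to ill-posedness, and contains the earlier theorem as a limiting case. It rests on theorem \ref{thm:error}, which gives matching upper and lower estimates of the largest error. Theorem \ref{thm:matrices} then identifies, for the usual relative scaling, the matrices for which some right side makes the bound much too large or much too small. The data are real, and the signature matrix has at least one negative entry.

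Section \ref{sec:background} fixes notation and reviews earlier work. Section \ref{sec:A} prepares the analysis of changes to the matrix, and shows by example that no first order formula suffices. Section \ref{sec:Ab} proves the theorems.

\section{Background}
\label{sec:background}

This section defines the quantities that appear in the theorems. Unsubscripted norms are $2$-norms, and $A^\dagger$ is the pseudoinverse of $A$.

\subsection{Indefinite Linear Least Squares (ILS)}

Let $J = \diag(I_{m_+}, -I_{m_-})$ with $m_- \ge 1$ and $m = m_+ + m_-$. Let $A \in \reals^{m \times n}$ have the corresponding row blocks $A_+$, $A_-$, and let $b \in \reals^m$. It is assumed throughout that $A^t J A$ is positive definite, which forces $m > n$. Put
\[
M = A^t J A \qquad N = M^{-1} \qquad F = A N \, .
\]
The ILS solution, which minimizes $(b - Ax)^t J (b - Ax)$, is $x = F^t J b$. Its residual $r = b - Ax$ satisfies $A^t J r = 0$.

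\subsection{Two Measures of Indefiniteness}

Let $\theta_1 < \pi/4$ be the largest angle in the generalized singular value decomposition of $A_+$, $A_-$ \citep{PS}, so $\tan\theta_1 = \max_{z \ne 0} \|A_- z\| / \|A_+ z\|$. The first measure is
\begin{equation}
\label{eqn:h}
h^2 = \sec 2\theta_1 = \max_{z \ne 0} \frac{\|Az\|^2}{z^t M z} = \|A N A^t\| \, .
\end{equation}

The second is obtained by removing one direction. Let $\nu_1 \ge \nu_2 \ge \cdots$ be the eigenvalues of $N$, with $\nu_2 = 0$ if $n = 1$, and let $u$ be any unit eigenvector for $\nu_1$. Define
\begin{equation}
\label{eqn:tau}
N' = N - \nu_1 u u^t \qquad F' = A N' = F (I - u u^t) \qquad P = J - J A N' A^t J \qquad \tau = \|P\| \, .
\end{equation}
If $n = 1$, then $\tau = 1$. Otherwise $N' = V (V^t M V)^{-1} V^t$, where the columns of $V$ are an orthonormal basis for $u^\perp$. Hence $A N' A^t J$ is a projector of rank $n-1$ whose complement is $JP$. A projector other than $0$ or $I$ has the same $2$-norm as its complement \citep{Szyld}, so
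\[
\tau = \|A N' A^t\| = \max_{0 \ne z \perp u} \frac{\|Az\|^2}{z^t M z} \, .
\]
In either case $1 \le \tau \le h^2$.

\subsection{Perturbation Bound}

Given normalizing factors $\bfA$, $\bfb$ and a size $\epsilon$, let $\alpha = \epsilon \|\bfA\|_F > 0$ and $\beta = \epsilon \|\bfb\| \ge 0$. Let $x + \Dx$ solve the problem with data $A + \DA$, $b + \Db$. The object of study is the largest error,
\begin{equation}
\label{eqn:omega}
\omega = \max \left\{ \|\Dx\| \, : \, \|\DA\|_F \le \alpha, \; \|\Db\| \le \beta \right\} .
\end{equation}
The part of $\Dx$ that is linear in the perturbations is
\begin{equation}
\label{eqn:d1}
d_1 = N \DA^t J r + F^t J (\Db - \DA \, x) \, .
\end{equation}
As linear maps of $\DA$ in the Frobenius norm, $N \DA^t J r$ and $F^t J \DA \, x$ have norms
\[
k_1 = \nu_1 \|r\| \qquad \text{and} \qquad k_2 = \|F\| \, \|x\| \, .
\]
Let $K$ be the norm of their difference. Then $|k_1 - k_2| \le K \le k_1 + k_2$. For $x \ne 0$, the condition number with respect to $A$ is $\chi_x(A) = K \|\bfA\|_F / \|x\|$.

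The bound of \citet[eqn.\ 2.8]{BHP}, written for absolute errors, is $\omega \le B + \mathcal{O}(\epsilon^2)$, where
\begin{equation}
\label{eqn:B}
B = \alpha (k_1 + k_2) + \beta \|F\| \, .
\end{equation}
It will be compared with the sum of the two quantities
\begin{equation}
\label{eqn:Phi}
\Phi_1 = \alpha K + \beta \|F\| \qquad \Phi_2 = \alpha \, (\alpha \|x\| + \beta) \, \nu_1 \tau \, .
\end{equation}
The first is the familiar sum of condition numbers, times $\epsilon \|x\|$. The second is the term introduced here.

\subsection{Earlier Work}

Following a remark of Bojanczyk et al.\ about cancellation, \citet[thm.\ 4.3]{Grcar} considered
\begin{equation}
\label{eqn:ratios}
\rho = \frac{B}{\Phi_1} \qquad \lambda_1 = \frac{k_1 + k_2}{K} \qquad \lambda_2 = \frac{\|\bfA\|_F \|x\|}{\|\bfb\|} = \frac{\alpha \|x\|}{\beta} \, .
\end{equation}
When no terms vanish, he proved that $\lambda_1 \ge \rho$ and $\lambda_2 \ge \rho/2 - 1$, and that at least one of $\lambda_1 \le 2\rho$ and $\lambda_2 \le \rho + 1/2$ holds. Thus, when terms of order $\epsilon^2$ are neglected, $B$ greatly exceeds $\omega$ exactly when $\lambda_1$ and $\lambda_2$ are both large. His examples show that $\rho$ is unbounded.

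Later work made the first order theory explicit. \citet[thm.\ 3.2]{LW} found closed formulas that give
\[
K^2 = \left\| N \left( \|r\|^2 I + \|x\|^2 A^t A - x r^t A - A^t r x^t \right) N \right\| .
\]
\citet*{WLY} gave more compact forms, included equality constraints, and surveyed other upper bounds. \citet{DZ} treated componentwise condition numbers and linearized backward errors. For ordinary least squares, finite perturbations were analyzed by \citet{Wedin}, and with lower as well as upper bounds by \citet{Sluis}. I know of no earlier two-sided estimate of $\omega$ for the indefinite problem at finite $\epsilon$.

\section{Perturbations to $A$}
\label{sec:A}

Subsection \ref{sec:distance} finds the range of $\alpha$ for which (\ref{eqn:omega}) makes sense. Subsection \ref{sec:K} locates the cancellation in $K$. Subsection \ref{sec:first} shows that first order estimates can fail well inside the permitted range.

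\subsection{Distance to Ill-Posedness}
\label{sec:distance}

Write $\tA = A + \DA$ and $\tM = \tA^t J \tA$, and define
\begin{equation}
\label{eqn:s}
\alpha_* = \min_{\|z\| = 1} \frac{\|A_+ z\| - \|A_- z\|}{\sqrt 2} > 0 \qquad s = \frac{\alpha}{\alpha_*} \, .
\end{equation}

\begin{lemma}
\label{lem:distance}
The least $\|\DA\|_F$ for which $\tM$ is not positive definite is $\alpha_*$, and it is attained at rank one. Moreover,
\[
\text{(a)} \;\; \frac{1}{2 h \sqrt{\nu_1}} \le \alpha_* \le \frac{\sqrt 2}{h \sqrt{\nu_1}}
\qquad
\text{(b)} \;\; \alpha_* \|F\| \le \frac{1}{\sqrt 2} \quad \text{and} \quad \alpha_*^2 \nu_1 \le \frac12 \, .
\]
If $\|\DA\|_F \le \alpha$ and $s < 1$, then
\[
\text{(c)} \;\; \|\tM^{-1}\| \le \frac{\nu_1}{(1-s)(1 - s/\sqrt 2)}
\qquad
\text{(d)} \;\; \alpha \, \|\tA \tM^{-1}\| \le \frac{s}{\sqrt 2 \, (1-s)} \, .
\]
\end{lemma}

\begin{proof}
For a unit vector $z$ put $p_\pm = \|A_\pm z\|$. Then $z^t M z = (p_+ - p_-)(p_+ + p_-)$ and $p_+ - p_- \ge \sqrt 2 \, \alpha_*$.

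Part 1, the distance and (c): Let $\|\DA\|_F \le s\alpha_*$ with $s < 1$, and put $e_\pm = \|\DA_\pm z\|$. Since $e_+^2 + e_-^2 \le s^2 \alpha_*^2$, we have $e_+ + e_- \le s (p_+ - p_-)$ and $e_+ \le s (p_+ + p_-)/\sqrt 2$. In particular $e_+ \le p_+$, so
\begin{align*}
z^t \tM z &\ge (p_+ - e_+)^2 - (p_- + e_-)^2 \\
&= (p_+ - p_- - e_+ - e_-)(p_+ + p_- - e_+ + e_-) \ge (1-s)(1 - s/\sqrt 2) \, z^t M z \, .
\end{align*}
This proves that $\tM$ is positive definite, and (c). Now let $z$ attain the minimum in (\ref{eqn:s}). Choose $e \in \reals^m$ to shorten $A_+ z$ and lengthen $A_- z$, each by $(p_+ - p_-)/2$; this is possible because $m_- \ge 1$. Then $\DA = e z^t$ has norm $\alpha_*$ and $z^t \tM z = 0$.

Part 2, (b) and (d): Since $p_+ + p_- \ge \|Az\|$, homogeneity gives for every $z$,
\begin{equation}
\label{eqn:product}
\|z\| \, \|Mz\| \ge z^t M z \ge \sqrt 2 \, \alpha_* \|z\| \, \|Az\| \, .
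\end{equation}
Hence $\|F\| = \max \|Az\| / \|Mz\| \le 1/(\sqrt 2 \, \alpha_*)$. For unit $z$ also $z^t M z \ge (p_+ - p_-)^2 \ge 2\alpha_*^2$, which completes (b). The distance from $\tA$ to ill-posedness is at least $(1-s)\alpha_*$, so (b) applied to $\tA$ gives (d).

Part 3, (a): For unit $z$, both $z^t M z \ge 1/\nu_1$ and $z^t M z \ge \|Az\|^2/h^2$. Therefore
\[
\frac{\|Az\|}{h \sqrt{\nu_1}} \le z^t M z \le (p_+ - p_-) \sqrt 2 \, \|Az\| \, ,
\]
which gives the lower bound. For the upper bound, work in the inner product defined by $M$. Let $z_1$, $z_2$ be $M$-unit leading eigenvectors of the nonnegative forms $\|Az\|^2$, $\|z\|^2$, with signs chosen so that $z_1^t M z_2 \ge 0$. Their $M$-unit bisector $z$ has $z^t M z_i \ge 1/\sqrt 2$. Thus $\|Az\|^2 \ge h^2/2$ and $\|z\|^2 \ge \nu_1/2$. Insert this $z$ in (\ref{eqn:product}).
\end{proof}

\subsection{The First Order Term}
\label{sec:K}

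For $y \in \reals^n$, define a matrix of rank at most two,\footnote{Apart from a factor $J$, this is the adjoint of the derivative, as in \citet[lem.\ 4]{DZ}.}
\[
W(y) = r (Ny)^t - (Fy) x^t \, .
\]
When $\Db = 0$, (\ref{eqn:d1}) shows that $y^t d_1$ is the Frobenius inner product of $J \DA$ with $W(y)$. Consequently $K = \max_{\|y\| = 1} \|W(y)\|_F$.

\begin{lemma}
\label{lem:K}
The following hold:
\begin{gather*}
\text{(a)} \;\; \nu_2 \|r\| \le K \qquad
\text{(b)} \;\; \|F'\| \, \|x\| \le 2K \qquad
\text{(c)} \;\; \|A^\dagger\| \, \|x\| \le K \\
\text{(d)} \;\; K \le \|W(u)\|_F + \nu_2 \|r\| + \|F'\| \, \|x\| \, .
\end{gather*}
\end{lemma}

\begin{proof}
Both (a) and (b) are trivial for $n = 1$.
(a) The span of two leading eigenvectors of $N$ contains a unit $y$ with $x^t N y = 0$. Then $W(y) N y = \|Ny\|^2 r$, so $K \ge \|Ny\| \, \|r\| \ge \nu_2 \|r\|$.
(b) For unit $y \perp u$, we have $\|Fy\| \, \|x\| \le \|W(y)\|_F + \nu_2 \|r\| \le 2K$.
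(c) From $A^t J W(y) = -y x^t$ follows $A A^\dagger J W(y) = -(A^\dagger)^t y x^t$, and $A A^\dagger$ is an orthogonal projector.
(d) Split a unit $y$ into its parts along and orthogonal to $u$, and use the triangle inequality.
\end{proof}

\subsection{First Example}
\label{sec:first}

Let $0 < \theta < \pi/4$, $\gamma = \cos 2\theta$, $\beta = 0$, and
\[
A = \begin{bmatrix} 1 & 0 \\ 0 & \gamma^{-1} \cos\theta \\ 0 & \gamma^{-1} \sin\theta \end{bmatrix}
\qquad
\DA = \alpha \begin{bmatrix} 0 & 0 \\ \sin\theta & 0 \\ -\cos\theta & 0 \end{bmatrix}
\qquad
b = \begin{bmatrix} 1 \\ 0 \\ 0 \end{bmatrix}
\qquad
J = \diag(1,1,-1) \, .
\]
Here $x = (1,0)^t$, $r = 0$, and $\nu_1 = \|F\| = 1$. There is no cancellation, and $B = \Phi_1 = \alpha$ is exact to first order. For $\alpha^2 < \gamma$, eliminating the second unknown from the perturbed normal equations gives $x_1 + \Dx_1 = 1/(1 - \alpha^2/\gamma)$. Thus $\|\Dx\| > \alpha^2/\gamma = \Phi_2$.

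Lemma \ref{lem:distance} (a) gives $\alpha_* \ge \sqrt\gamma / 2$. For instance, if $\gamma = 10^{-8}$ and $\alpha = 10^{-6}$, then the perturbation is at most two percent of the distance to ill-posedness, yet the error exceeds $100 B$.

\section{Perturbations to $A$ and $b$}
\label{sec:Ab}

Subsection \ref{sec:attainable} shows that $\Phi_2$ supplies everything that first order theory omits, apart from constants and a factor $1/(1-s)$. Subsection \ref{sec:when} compares $B$ with $\omega$ for a given problem, and subsection \ref{sec:which} does so for all problems with a given matrix. Subsection \ref{sec:second} illustrates the results.

\subsection{An Attainable Bound}
\label{sec:attainable}

Subtracting $\tM x$ from both sides of the perturbed normal equations, and using $A^t J r = 0$, gives
\begin{equation}
\label{eqn:exact}
\tM \Dx = \DA^t J r + \tA^t J (\Db - \DA \, x) \, .
\end{equation}
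Two lemmas draw an upper and a lower estimate from this identity. Let $\omega_1$ be the maximum of $\|d_1\|$ over the perturbations in (\ref{eqn:omega}), so that $\alpha K \le \omega_1 \le \Phi_1$.

\begin{lemma}
\label{lem:upper}
If $s < 1$, then
\[
\omega \le \frac{(1 + 3s/\sqrt 2) \, \omega_1 + \Phi_2}{(1-s)(1 - s/\sqrt 2)} \, .
\]
\end{lemma}

\begin{proof}
Let $r_1 = \Db - \DA \, x - A d_1$ be the first order change to the residual. The right side of (\ref{eqn:exact}) equals $M d_1 + \DA^t J (\Db - \DA \, x)$, while $\tM d_1 = M d_1 + \DA^t J A d_1 + \tA^t J \DA \, d_1$. Subtracting,
\begin{equation}
\label{eqn:second}
\Dx = d_1 - \tM^{-1} \tA^t J \DA \, d_1 + \tM^{-1} \DA^t J r_1 \, .
\end{equation}
By lemma \ref{lem:distance} (d), the first two terms together have norm at most $\omega_1/(1-s)$.

To bound $r_1$, write $d_1 = u (u^t d_1) + N' \DA^t J r + N' A^t J (\Db - \DA \, x)$. Then by (\ref{eqn:tau}),
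\[
r_1 = J P (\Db - \DA \, x) - F' \DA^t J r - Au \, (u^t d_1) \, .
\]
Since $\nu_1 \|Au\| = \|Fu\| \le \|F\|$, it follows that
\[
\alpha \nu_1 \|r_1\| \le \Phi_2 + \alpha^2 k_1 \|F'\| + \alpha \|F\| \, \omega_1 \, .
\]
From $k_1 \le K + \|F\| \, \|x\|$, $\|F'\| \le \|F\|$, and lemma \ref{lem:K} (b), we get $k_1 \|F'\| \le 3 K \|F\|$. Lemma \ref{lem:distance} (b) gives $\alpha \|F\| \le s/\sqrt 2$. Hence $\alpha \nu_1 \|r_1\| \le \Phi_2 + 4 s \omega_1/\sqrt 2$. Bounding the last term of (\ref{eqn:second}) by lemma \ref{lem:distance} (c), and adding $\omega_1/(1-s)$, proves the claim.
\end{proof}

The next lemma uses perturbations of rank one, for which $\Dx$ is a quotient of quadratics.

\begin{lemma}
\label{lem:rankone}
Suppose $s < 1$. Let $w \in \reals^n$, $e \in \reals^m$, $\varphi \in \reals$ satisfy $\|w\| = 1$, $\|e\| \le \alpha$, $\|\varphi e\| \le \beta$. Put
\[
c = A^t J e \qquad Q = N c c^t N + (e^t J e - c^t N c) N \, ,
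\]
and let $d_1$ be (\ref{eqn:d1}) for $\DA = e w^t$, $\Db = \varphi e$. Then
\[
\text{(a)} \;\; \|d_1\| \le \tfrac32 \, \omega \qquad\qquad \text{(b)} \;\; |w^t x - \varphi| \, |w^t Q w| \le \tfrac32 \, \omega \, .
\]
\end{lemma}

\begin{proof}
For $|t| \le 1$, let $\Dx(t)$ be the change caused by $t e w^t$ and $t \varphi e$, so $\|\Dx(t)\| \le \omega$. Put $\eta = e^t J e$, $\sigma = e^t J r$, $\zeta = w^t x - \varphi$, $U = [\, w \;\; c \,]$, and $G = (g_{ij}) = U^t N U$. Equation (\ref{eqn:exact}) becomes
\[
(M + U D U^t) \, \Dx(t) = U f
\qquad
D = \begin{bmatrix} t^2 \eta & t \\ t & 0 \end{bmatrix}
\qquad
f = \begin{bmatrix} t\sigma - t^2 \zeta\eta \\ -t\zeta \end{bmatrix} .
\]
Since $(M + U D U^t) N U = U (I + DG)$, the solution is $\Dx(t) = N U (I + DG)^{-1} f$, where
\[
I + DG = \begin{bmatrix} 1 + t g_{12} + t^2 \eta g_{11} & \; t g_{22} + t^2 \eta g_{12} \\ t g_{11} & 1 + t g_{12} \end{bmatrix} .
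\]
The determinant of this matrix is
\begin{equation}
\label{eqn:q}
q(t) = \frac{\det(M + U D U^t)}{\det M} = 1 + 2 g_{12} t + q_2 t^2
\qquad
q_2 = g_{12}^2 + g_{11} (\eta - g_{22}) = w^t Q w \, .
\end{equation}
It is positive for $|t| \le 1$ by lemma \ref{lem:distance}. When $f$ is multiplied by the adjugate, the cubic terms cancel and leave
\[
q(t) \, \Dx(t) = t \, d_1 + t^2 d_2
\qquad
d_1 = N U \begin{bmatrix} \sigma \\ -\zeta \end{bmatrix}
\qquad
d_2 = N U \begin{bmatrix} g_{12}\sigma + \zeta (g_{22} - \eta) \\ -g_{11}\sigma - \zeta g_{12} \end{bmatrix} .
\]
In particular, $w^t d_2 = -\zeta q_2$.

Adding and subtracting the cases $t = \pm 1$ shows that $\|d_1\|$ and $\|d_2\|$ are at most $\frac12 (q(1) + q(-1)) \, \omega = (1 + q_2) \, \omega$. Finally $g_{12}^2 \le g_{11} g_{22}$, so $q_2 \le g_{11} \eta \le \nu_1 \alpha^2 \le 1/2$ by lemma \ref{lem:distance} (b).
\end{proof}

\begin{theorem}
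\label{thm:error}
Let $A^t J A$ be positive definite and $m_- \ge 1$. For every $b$, every $\beta \ge 0$, and every $\alpha = s \alpha_*$ with $0 < s < 1$,
\[
\boxed{\; \frac{\Phi_1 + \Phi_2}{10} \le \omega \le \frac{11 \, (\Phi_1 + \Phi_2)}{1 - s} \;}
\]
where $\omega$, $\Phi_1$, $\Phi_2$, $\alpha_*$ are defined by (\ref{eqn:omega}, \ref{eqn:Phi}, \ref{eqn:s}).
\end{theorem}

\begin{proof}
The upper bound follows from lemma \ref{lem:upper}, because $(1 + 3/\sqrt 2)/(1 - 1/\sqrt 2) < 11$. The lower bound is the sum of the next three inequalities, because $1 + 3/\sqrt 2 + 6 < 10$.

Part 1, $\beta \|F\| \le \omega$: Take $\DA = 0$, for which $\Dx = F^t J \Db$.

Part 2, $\alpha K \le 3\omega/\sqrt 2$: Choose a unit $y$ with $\|W(y)\|_F = K$. The rank of $W(y)$ is at most two, so $\|W(y)\| \ge K/\sqrt 2$. In lemma \ref{lem:rankone} with $\varphi = 0$, we have $y^t d_1 = e^t J W(y) w$. This equals $\alpha \|W(y)\|$ for suitable $e$ and $w$. Apply part (a) of the lemma.

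Part 3, $\Phi_2 \le 6\omega$: Let $e$ be an eigenvector of the symmetric matrix $P$ with $\|e\| = \alpha$ and $|e^t P e| = \alpha^2 \tau$. For the matrix $Q$ of lemma \ref{lem:rankone},
\[
u^t Q u = \nu_1^2 (u^t c)^2 + \nu_1 (e^t J e - c^t N c) = \nu_1 (e^t J e - c^t N' c) = \nu_1 \, e^t P e \, ,
\]
so $\|Q\| \ge \alpha^2 \nu_1 \tau$.

Let $v$ be a unit eigenvector of $Q$ with $|v^t Q v| = \|Q\|$ and $v^t x \ge 0$. If $n = 1$, take $w = v$. Otherwise choose a unit $v' \perp v$ so that $x$ is in the span of $v$, $v'$ and $(v')^t x \ge 0$, and take $w = (\sqrt 3 \, v + v')/2$. In both cases
\[
w^t x \ge \tfrac12 \|x\| \qquad \text{and} \qquad |w^t Q w| \ge \tfrac34 \|Q\| - \tfrac14 \|Q\| = \tfrac12 \|Q\| \, .
\]
With $\varphi = -\beta/\alpha$, part (b) of the lemma gives
\[
\frac32 \, \omega \ge \left( \frac{\|x\|}{2} + \frac{\beta}{\alpha} \right) \frac{\alpha^2 \nu_1 \tau}{2} \ge \frac{\Phi_2}{4} \, . \qedhere
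\]
\end{proof}

\subsection{When the Bound $B$ is not Attainable}
\label{sec:when}

Assume from now on that $x \ne 0$, so $K > 0$ by lemma \ref{lem:K} (c). A positive number divided by zero is read as $\infty$. The ratios (\ref{eqn:ratios}) do not depend on $\epsilon$. The third ratio is inversely proportional to it,
\begin{equation}
\label{eqn:lambda3}
\lambda_3 = \frac{B}{\Phi_2} = \frac{1}{\alpha \tau} \left( \frac{\|F\|}{\nu_1} + \frac{\alpha \|r\|}{\alpha \|x\| + \beta} \right) .
\end{equation}

\begin{theorem}
\label{thm:ratios}
Under the hypotheses of theorem \ref{thm:error}, suppose $x \ne 0$, and let
\[
\lambda = \min \{ \lambda_1, \; 2\lambda_2 + 1, \; \lambda_3 \} \, .
\]
Then
\[
\boxed{\; \frac{1-s}{33} \, \lambda \le \frac{B}{\omega} \le 10 \, \lambda \;}
\]
and the first order quotient $\rho$ satisfies
\begin{equation}
\label{eqn:rho}
\max \left\{ \frac{1}{\lambda_1}, \; \frac{1}{2\lambda_2 + 1} \right\} \le \frac{1}{\rho} \le \frac{1}{\lambda_1} + \frac{1}{2\lambda_2 + 1} \, .
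\end{equation}
Hence, for $s \le 1/2$, the bound $B$ greatly exceeds every error of size-$\epsilon$ perturbations exactly when all of $\lambda_1$, $\lambda_2$, $\lambda_3$ are large. Some such error greatly exceeds $B$ exactly when $\lambda_3$ is small.
\end{theorem}

\begin{proof}
If $\beta = 0$, then $\rho = \lambda_1$ and (\ref{eqn:rho}) is trivial. So suppose $\beta > 0$ in parts 1 and 2, and note $\alpha k_2 = \lambda_2 \beta \|F\|$. With $\ell = 1/\lambda_1 \le 1$, we have $\alpha K = \ell (B - \beta \|F\|)$, and therefore
\begin{equation}
\label{eqn:mix}
\frac{1}{\rho} = \ell + (1 - \ell) \frac{\beta \|F\|}{B} \, .
\end{equation}

Part 1, left side of (\ref{eqn:rho}): Clearly $1/\rho \ge \ell$. From $k_1 \le K + k_2$,
\begin{equation}
\label{eqn:Bupper}
B \le \Phi_1 + 2 \alpha k_2 \, ,
\end{equation}
and the right side is at most $(1 + 2\lambda_2) \, \Phi_1$.

Part 2, right side of (\ref{eqn:rho}): From $k_2 \le K + k_1$ we get $2 k_2 \le (1 + \ell)(k_1 + k_2)$. Hence $(1 + \ell) B \ge (2\lambda_2 + 1) \, \beta \|F\|$. The last term of (\ref{eqn:mix}) is thus at most $(1 - \ell^2)/(2\lambda_2 + 1)$.

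Part 3, the boxed inequalities: By (\ref{eqn:rho}), the number $(\Phi_1 + \Phi_2)/B = 1/\rho + 1/\lambda_3$ lies between $1/\lambda$ and $3/\lambda$. Apply theorem \ref{thm:error}. The final assertions follow because $\lambda_1 \ge 1$ and $2\lambda_2 + 1 \ge 1$.
\end{proof}

As $\epsilon \to 0$, the ratio $\lambda_3$ drops out of the minimum. Inequalities (\ref{eqn:rho}) give $\lambda_1 \ge \rho$ and $\lambda_2 \ge (\rho - 1)/2$, together with at least one of $\lambda_1 \le 2\rho$ and $\lambda_2 \le \rho - 1/2$. These imply Grcar's four inequalities.

\subsection{Which Matrices Are Affected}
\label{sec:which}

The three ratios depend on $b$. Their extreme effect over all $b$ is governed by two numbers that do not,
\[
\Gamma = \min \left\{ \frac{\nu_1}{\nu_2}, \; \frac{\|F\|}{\|F'\|}, \; \frac{\|F\|}{\|A^\dagger\|}, \; \frac{\|A\|_F}{\|Au\|} \right\}
\qquad
\mu = \frac{\|F\|}{\alpha \nu_1 \tau} \, .
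\]
Each entry in the minimum is at least $1$. For the third, this is because $F^t J$ is a left inverse of $A$. Since $\mu \Phi_2 = \alpha k_2 + \beta \|F\|$, (\ref{eqn:B}) and (\ref{eqn:Bupper}) give, for any $\beta \ge 0$,
\begin{equation}
\label{eqn:mu}
\max \{ \Phi_1, \, \mu \Phi_2 \} \le B \le \Phi_1 + 2 \mu \Phi_2 \, .
\end{equation}

\begin{theorem}
\label{thm:matrices}
Let $A^t J A$ be positive definite and $m_- \ge 1$. Take $\bfA = A$ and $\bfb = b$, and fix $\epsilon$ with $0 < s < 1$. As $b$ ranges over the vectors for which $x \ne 0$,
\begin{align*}
\text{(a)} && \frac{\Gamma}{4} &\le \sup_b \rho \le 9 \, \Gamma \, , \\
\text{(b)} && \frac{1-s}{55} \min \{ \Gamma, \mu \} &\le \sup_b \frac{B}{\omega} \le 90 \min \{ \Gamma, 1 + \mu \} \, , \\
\text{(c)} && \frac{1-s}{22} \min \{ 1, \mu \} &\le \inf_b \frac{B}{\omega} \le 10 \min \{ 1, \mu \} \, .
\end{align*}
The lower bounds in (a) and (b) hold for $b = (2I - J A A^\dagger J) A u$.
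\end{theorem}

\begin{proof}
Put $a = Au$ and $g = \|A\|_F / \|a\| \ge 1$. Recall $\nu_1 \|a\| = \|Fu\|$.

Part 1, upper bound in (a): We have
\begin{equation}
\label{eqn:lambda1}
\rho \le \lambda_1 \le 1 + \frac{2 \min \{ k_1, k_2 \}}{K} \, .
\end{equation}
By lemma \ref{lem:K} (a, b, c), this is at most $5$ times each of the first three entries in $\Gamma$.

For the fourth entry, write $x = \xi u + x'$ with $x' \perp u$. Then $W(u) = \nu_1 ( (r - \xi a) u^t - a (x')^t )$, so
\[
\|r - \xi a\|^2 + \|a\|^2 \|x'\|^2 \le K^2 / \nu_1^2 \, .
\]
Since $2 \xi a = b - (r - \xi a) - A x'$, the triangle and Cauchy--Schwarz inequalities give
\[
2 \|x\| \, \|a\| \le \|b\| + \|r - \xi a\| + (g + 2) \|a\| \, \|x'\| \le \|b\| + \sqrt{10} \, g K / \nu_1 \, .
\]
Multiply by $\alpha \nu_1$ and use $\alpha \|b\| = \beta g \|a\|$ to obtain $2 \alpha \|x\| \, \|Fu\| \le \sqrt{10} \, g \, \Phi_1$. Also $2 \alpha \|x\| \, \|F'\| \le 4 \Phi_1$ by lemma \ref{lem:K} (b). Because $\|F\| \le \|Fu\| + \|F'\|$, inequality (\ref{eqn:Bupper}) yields $\rho \le 5 + \sqrt{10} \, g \le 9g$.

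Part 2, lower bound in (a): The matrix $J A A^\dagger J$ is the orthogonal projector onto the range of $JA$. Hence $r = a - J A A^\dagger J a$ satisfies $A^t J r = 0$ and $\|r\| \le \|a\|$. The stated right side is $b = a + r$, so its solution is $x = u$ and its residual is $r$.

From $A A^\dagger J a = (A^\dagger)^t M u = (A^\dagger)^t u / \nu_1$ follows $\|W(u)\|_F = \nu_1 \|r - a\| \le \|A^\dagger\|$. Lemma \ref{lem:K} (d) now gives
\[
K \le \|A^\dagger\| + \frac{\nu_2}{\nu_1} \|F\| + \|F'\| \le \frac{3 \|F\|}{\Gamma} \, ,
\]
so $\lambda_1 \ge \Gamma/3$. Moreover $\|b\| \le 2 \|a\|$, so $2\lambda_2 \ge g \ge \Gamma$. By (\ref{eqn:rho}), $1/\rho \le 4/\Gamma$.

Part 3, (b): For every $b$, part 1 and (\ref{eqn:mu}) show that $B/(\Phi_1 + \Phi_2)$ is at most $9\Gamma$ and at most $\max\{1, 2\mu\}$. For the $b$ of part 2, $(\Phi_1 + \Phi_2)/B \le 4/\Gamma + 1/\mu$. Apply theorem \ref{thm:error}.

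Part 4, (c): By (\ref{eqn:mu}), $(\Phi_1 + \Phi_2)/B \le 1 + 1/\mu$. Equality holds when $r = 0$, because then $B = \Phi_1 = \mu \Phi_2$. Apply theorem \ref{thm:error} again.
\end{proof}

\begin{corollary}
\label{cor:ceilings}
Under the hypotheses of theorem \ref{thm:ratios},
\[
\rho \le 1 + 2 \sec 2\theta_1
\qquad \text{and} \qquad
\frac{\omega}{B} \le \frac{11}{1-s} \left( 1 + s \sqrt{2 \sec 2\theta_1} \right) .
\]
If also $\bfA = A$ and $\bfb = b$, then $\rho \le 9 \|A\|_F \|A^\dagger\| \le 9 \chi_x(A)$.
\end{corollary}

\begin{proof}
Since $F = A N A^t (A^\dagger)^t$, (\ref{eqn:h}) gives $\|F\| \le h^2 \|A^\dagger\|$. The first claim follows from (\ref{eqn:lambda1}) and lemma \ref{lem:K} (c).

Next, $\|Au\|^2 \ge u^t M u$ gives $\|F\| \ge \sqrt{\nu_1}$. With $\tau \le h^2$ and lemma \ref{lem:distance} (a), this yields $1/\mu \le \sqrt 2 \, s h$. The second claim follows from (\ref{eqn:mu}) and theorem \ref{thm:error}.

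The last claim follows from theorem \ref{thm:matrices} (a), $\|Au\| \ge 1/\|A^\dagger\|$, and lemma \ref{lem:K} (c).
\end{proof}

\subsection{Second Example}
\label{sec:second}

This example combines the cancellation in Grcar's examples with the effect seen in subsection \ref{sec:first}. Let $0 < \phi \le \theta < \pi/4$, $\delta = \cos 2\phi$, $\gamma = \cos 2\theta$, and
\[
A = \begin{bmatrix} \cos\phi & 0 \\ 0 & \gamma^{-1} \cos\theta \\ \sin\phi & 0 \\ 0 & \gamma^{-1} \sin\theta \end{bmatrix}
\qquad
b = (\cos\phi + \sin\phi) \begin{bmatrix} 1 \\ 0 \\ 1 \\ 0 \end{bmatrix}
\qquad
J = \diag(1,1,-1,-1) \, .
\]
Take $\bfA = A$ and $\bfb = b$. Then $N = \diag(\delta^{-1}, \gamma)$, $x = u = (1,0)^t$, $r = (\sin\phi, 0, \cos\phi, 0)^t$, and
\[
k_1 = k_2 = \|F\| = \delta^{-1} \qquad \tau = h^2 = \gamma^{-1} \qquad \tfrac12 \sqrt{\gamma\delta} \le \alpha_* \le \sqrt{2\gamma\delta} \, .
\]
The values of $W$ at the two coordinate vectors are orthogonal. Their norms are $\sqrt 2/(\cos\phi + \sin\phi)$ and $\sqrt{1 + \gamma^2}$, so $1 \le K \le \sqrt 2$. It follows that
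\[
\frac{\sqrt 2}{\delta} \le \lambda_1 \le \frac{2}{\delta}
\qquad
2\lambda_2 \ge \frac{1}{\gamma} \ge \frac{1}{\delta}
\qquad
\frac{\gamma}{\alpha} \le \lambda_3 \le \frac{2\gamma}{\alpha} \, .
\]
Write $\asymp$ for equality within absolute constant factors. For $s \le 1/2$, theorem \ref{thm:ratios} gives
\[
\frac{B}{\omega} \asymp \min \left\{ \frac{1}{\delta}, \; \frac{\gamma}{\alpha} \right\} .
\]

\textit{First, the third ratio cannot be omitted.} Let $\gamma = \delta^3$ with $\delta \to 0$, so that $\lambda_1$ and $\lambda_2$ both tend to infinity. For $\alpha \le \delta^4$, the bound is too large by a factor of order $\delta^{-1}$, as first order theory predicts. For $\alpha = \delta^3$ it has the right size. For $\alpha = \delta^{5/2}$ it is too small by a factor of order $\delta^{-1/2}$, even though $s \le 2\sqrt\delta \to 0$.

\textit{Second, corollary \ref{cor:ceilings} has the correct orders.} If $\gamma = \delta \to 0$, then $\rho$, $\sec 2\theta_1$, $\|A\|_F \|A^\dagger\|$, and $\chi_x(A)$ are all of order $\delta^{-1}$. If $\delta = s = 1/2$ and $\gamma \to 0$, then $\omega/B \asymp \gamma^{-1/2} = \sqrt{\sec 2\theta_1}$.

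\section{Discussion}

The underestimates found here do not contradict \citet{BHP} or \citet{Grcar}, whose statements allow a remainder of order $\epsilon^2$. Theorem \ref{thm:error} says when that remainder matters. For $s \le 1/2$, the condition numbers predict the order of the largest error if and only if $\Phi_2$ is at most a moderate multiple of $\Phi_1$.

The factor $1/(1-s)$ cannot be removed. In fact, every problem satisfies
\begin{equation}
\label{eqn:pole}
\omega \ge \frac{\beta s}{\alpha_* (1 - s^2)} \qquad (0 < s < 1) \, .
\end{equation}
To see this, let $e z^t$ be the perturbation of norm $\alpha_*$ from lemma \ref{lem:distance}. Put $A(t) = A + t e z^t$, $M(t) = A(t)^t J A(t)$, and $q(t) = \det M(t) / \det M$. As in (\ref{eqn:q}), $q$ has degree at most two. It is positive on $(-1,1)$, with $q(0) = 1$ and $q(1) = 0$. Thus $q(t) = (1-t)(1 - \kappa t)$ with $|\kappa| \le 1$. Let $\widetilde F = A(s) M(s)^{-1}$. Differentiating the determinant gives $q'(s)/q(s) = 2 e^t J \widetilde F z$, and so
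\[
2 \alpha_* \|\widetilde F\| \ge -\frac{q'(s)}{q(s)} = \frac{1}{1-s} + \frac{\kappa}{1 - \kappa s} \ge \frac{2s}{1 - s^2} \, .
\]
The solutions for the matrix $A(s)$ and the right sides $b \pm \Db$ differ by $2 \widetilde F^t J \Db$. Hence $\omega \ge \beta \|\widetilde F\|$, which proves (\ref{eqn:pole}).

Nor can the factor be inserted in the lower bound of theorem \ref{thm:error}. Take Grcar's first example, $A = (\cos\theta, \sin\theta)^t$, $b = (1,1)^t$, $J = \diag(1,-1)$, with $0 < \theta < \pi/4$ and $\beta = 0$. The perturbed solution is the reciprocal of the sum of the entries of $\tA$. That sum exceeds $2 \sin\theta$ for all $s < 1$, so $\omega$ remains bounded.

\section{Conclusion}

Up to any fixed fraction of the distance to ill-posedness, the largest normwise error of an ILS problem is determined within constants by the condition numbers and the single additional quantity $\nu_1 \tau$. Attainability of the bound $B$ is accordingly decided by three ratios rather than two. The numerical constants given here are not claimed to be optimal. A formula whose upper and lower constants both remain uniform as $s \to 1$ has not been obtained; it would have to distinguish the two behaviors in the preceding section.

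\end{document}
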